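# Separating Edge-Centric and Node-Centric Ego-Network Encodings via Complements of Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Alvarez-Gonzalez, Kaltenbrunner and Gómez (2024): the Edge-Centric model ELENE-L (**ED**) is strictly more expressive than the Node-Centric models ELENE-L (**ND**) and ELENE (**ND**). In place of Strongly Regular Graphs, we use the complements of one 12-cycle and of two hexagons, so every computation reduces to distances along a cycle. The proof uses no outside result and covers every ego-network depth, with sum or mean pooling. It also needs less from the model. The original example requires a pre-computed edge encoding as an additional input, whereas ours is separated by one learnable layer applied twice.

## 1 Introduction

Message Passing Graph Neural Networks (MP-GNNs) can be strengthened by describing to each node the structure of its ego-network. Alvarez-Gonzalez et al. (2024) do this with ELENE, an encoding built from distances and degrees, and with a learnable version, ELENE-L. Their central result (Theorem 4) is that the Edge-Centric (**ED**) learnable model distinguishes strictly more graphs than either Node-Centric (**ND**) model.

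Their proof computes the encodings of Strongly Regular Graphs (SRGs), specializes to the $4\times4$ Rook and Shrikhande graphs, and compares edge counts in ego-network intersections. The final comparison is short, but it rests on the structure of two special graphs. It also needs the intersection counts to be supplied to the network, because the ELENE-L update rules cannot compute them (§6.2).

In this work, we use a more familiar example: a 12-cycle against two hexagons. *Two jumps of length two can end at distance four on the 12-cycle, but they always end within distance two on a hexagon.* After taking complements, ELENE records distances along the cycles, capped at three. An Edge-Centric model can then mark the jumps of length two and test where two of them lead. A Node-Centric model receives the same messages at every node of both graphs.

We fix notation in §2, present the encoding and the example in §3, and recall ELENE-L in §4. After discussing earlier work in §5, we prove the theorem in §6 and conclude in §7. The whole argument consists of the proofs of Lemma 1 and Theorem 1.

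## 2 Notation and Definitions

Graphs are finite, simple and undirected, and $l_G$ is the distance in $G$. For a depth $k\ge1$, the ego-network $\mathcal S_v^k=(\mathcal V_v^k,\mathcal E_v^k)$ is the sub-graph induced by the nodes within distance $k$ of the *root* $v$. We write $\{\!\{\cdot\}\!\}$ for multi-sets, $\odot$ for the entry-wise product, and $\mathbf 1[\cdot]$ for indicators. Nodes and edges carry states $\mathbf x_v$ and $\mathbf x_{uw}$. These start as the attributes padded with zeros, or as zero if there are no attributes.

A model *distinguishes* two graphs if its outputs on them differ. A family of models is *more expressive* than another if the pairs distinguished by its members form a strict superset of those distinguished by members of the other.

Learnable functions $\Phi$ are dense ReLU networks. On a given pair of graphs, each is evaluated on a finite set $A$, where we may prescribe its values freely. Indeed, for small $\varepsilon>0$, the network $z\mapsto\sum_{a\in A}f(a)\,\mathrm{ReLU}(1-\|z-a\|_1/\varepsilon)$ agrees with $f$ on $A$.

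## 3 Defining ELENE

We recall the encoding of Alvarez-Gonzalez et al. (2024) and then evaluate it on our example.

### 3.1 Constructing the Encoding

Each $u\in\mathcal V_v^k$ has a quadruplet
$$q(u|v)=(l_u,d_u^1,d_u^2,d_u^3).$$
Here $l_u$ is its distance to $v$ and $d_u^2$ is its degree in $\mathcal S_v^k$. The entries $d_u^1$ and $d_u^3$ count its neighbors in $\mathcal S_v^k$ at distances $l_u-1$ and $l_u+1$ from $v$. The encoding of $v$ is
$$e_v^k=\{\!\{q(u|v):u\in\mathcal V_v^k\}\!\}.$$

An ELENE (**ND**) model appends the frequency vector of $e_v^k$ to $\mathbf x_v$ and runs an MP-GNN. Each MP-GNN layer updates $\mathbf x_v$ from its current value and the multi-set of pairs $(\mathbf x_u,\mathbf x_{uv})$ over the neighbors $u$ of $v$. The output of every model is a function of the multi-set of final node states.

### 3.2 Illustrating ELENE on Complements of Cycles

Let $H$ be either the cycle $C_{12}$ or the disjoint union $2C_6$ of two hexagons. Let $G=\overline H$ be its complement, a 9-regular graph without attributes. Define the metric
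$$c(u,v)=\min\{l_H(u,v),3\}.$$
Given a root $v$, we call $c(u,v)$ the *color* of $u$. The *type* of a pair of distinct nodes is the unordered pair of their colors. Ego-networks are always taken in $G$.

**Lemma 1.** *For every root $v$ of either graph, $q(u|v)$ is as follows.*

| Color of $u$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $k=1$ | $(0,0,9,9)$ | $u\notin\mathcal V_v^1$ | $(1,1,8,0)$ | $(1,1,7,0)$ |
| $k\ge2$ | $(0,0,9,9)$ | $(2,8,9,0)$ | $(1,1,9,1)$ | $(1,1,9,2)$ |

*Moreover, the numbers of nodes of each color and of edges of each type in $\mathcal S_v^k$ depend only on $k$.*

*Proof.* Let $u\ne v$ have color $c$. The closed neighborhoods of $u$ and $v$ in $H$ are arcs of three nodes, which together cover $3+c$ nodes. The other $9-c$ nodes are the common neighbors of $u$ and $v$ in $G$. If $c=1$, then $u$ is not adjacent to $v$ and shares eight neighbors with it. If $c\ge2$, then $u$ is adjacent to $v$ and to $9-c$ neighbors of $v$, leaving $c-1$ edges to distance two. This gives the table.

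For both choices of $H$, the color classes have sizes $1,2,2,7$. In both, $H$ has two edges of each of the types $01$, $12$, $23$, and its other six edges have type $33$. The edges of $G$ are all the remaining pairs, so their counts by type also agree. Finally, $\mathcal S_v^k$ is $G$ when $k\ge2$, and $G$ without color 1 when $k=1$. ∎

## 4 Learning with ELENE: ELENE-L

We restate equations 3–9 of Alvarez-Gonzalez et al. (2024). Quadruplets are embedded through learnable tables $\mathbf W$, with rows for all distances up to $k$ and all degrees up to the maximum degree. With $\delta_{uw}=l_u-l_w+1$,
$$\mathrm{Emb}(u|v)=\Big(\mathbf W^{i,\mathrm{nd}}_{l_u,d_u^i}\Big)_{i=1}^3,\qquad
\mathrm{Emb}(u,w|v)=\Big(\mathbf W^{i,\mathrm{ed}}_{l_u,\delta_{uw},d_u^i}+\mathbf W^{i,\mathrm{ed}}_{l_w,\delta_{wu},d_w^i}\Big)_{i=1}^3 .$$
Every node $u$ and edge $uw$ of $\mathcal S_v^k$ produces a message:
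$$m(u|v)=\Phi_{\mathrm{nd}}\big(\mathbf x_v,\mathbf x_u,\mathrm{Emb}(u|v)\big),$$
$$m(u,w|v)=\Phi_{\mathrm{ed}}\big(\mathbf x_v,\mathbf x_{uw},\mathbf x_u\odot\mathbf x_w,\mathrm{Emb}(u,w|v)\big).$$
A layer then performs two simultaneous updates, with learnable gates $\gamma$:
$$\mathbf x_v\leftarrow\mathbf x_v+\gamma_{\mathrm{ND}}\,\Phi_{\mathrm{ND}}\Big(\mathbf x_v,\sum_{u\in\mathcal V_v^k}m(u|v),\sum_{uw\in\mathcal E_v^k}m(u,w|v)\Big),\tag{1}$$
$$\mathbf x_{uw}\leftarrow\mathbf x_{uw}+\gamma_{\mathrm{ED}}\,\Phi_{\mathrm{ED}}\Big(\sum_{v\in\mathcal V_u^k\cap\mathcal V_w^k}m(u,w|v)\Big).\tag{2}$$
Mean pooling replaces the sums by averages.

An ELENE-L (**ED**) model is a stack of such layers, possibly interleaved with MP-GNN layers. An ELENE-L (**ND**) model omits (2). The original experiments also omit the edge sum in (1) from the **ND** model. This is a special case of the **ND** model above, so our result covers both conventions.

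## 5 Related Work

We know of no proof of the theorem besides the original one. The ingredients of ours have the following precedents.

**— Cycle constructions.** Comparing one long cycle with two short ones is the standard example for the limits of the Weisfeiler–Leman test (1-WL). Papp & Wattenhofer (2022) place $C_{2\ell}$ and $2C_\ell$ inside a small neighborhood to compare GNN extensions, which is the closest construction to ours that we know. Zhou et al. (2023) and Le & Weber (2026) also use pairs of this kind. Here we take complements so that the ELENE degrees encode cycle distances at every depth.

**— Edge-level message passing.** Barceló et al. (2025) separate an edge-based refinement test from the node-based test of Liu et al. (2024), using two 16-node circulant graphs on which the node-based coloring stays constant. Their result is the closest analogue of Theorem 1. Their pair does not serve here, since it differs in the numbers of triangles on edges, which $e_v^1$ already records. The induction showing that constant states stay constant is standard; Marey & Laclau (2026) give a recent instance.

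**— Sub-graph MP-GNNs.** The Rook and Shrikhande graphs are a usual test for edge-rooted sub-graph methods (Bevilacqua et al., 2022; Huang et al., 2023). Our main proof does not use them. We do keep the idea, from Theorem 3 of Alvarez-Gonzalez et al. (2024), of recovering ELENE by pooling one-hot vectors. We apply it to whole quadruplets, so that their joint frequencies are retained.

## 6 Expressive Power

We first prove the theorem. We then explain how it relates to the original example.

### 6.1 Expressive Power of ELENE-L

**Theorem 1.** *For every $k\ge1$, with sum or mean pooling, ELENE-L (**ED**) is more expressive than ELENE-L (**ND**) and ELENE (**ND**). Specifically, two **ED** layers with shared weights distinguish $\overline{C_{12}}$ from $\overline{2C_6}$, and no **ND** model does so, whatever its ego-network depth, width or number of layers.*

*Proof.* We show that **ED** simulates both **ND** models on arbitrary graphs, and then compare the models on our pair.

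**On inclusion.** Setting $\gamma_{\mathrm{ED}}=0$ gives ELENE-L (**ND**). To obtain ELENE (**ND**), also give each table $\mathbf W^{i,\mathrm{nd}}$ distinct rows. Then $\mathrm{Emb}(u|v)$ determines $q(u|v)$, and $\Phi_{\mathrm{nd}}$ can output its one-hot vector. The sum of these vectors is the frequency vector of $e_v^k$. Their mean determines that sum, because the only quadruplet at distance zero has weight $1/|\mathcal V_v^k|$. Let $\Phi_{\mathrm{ND}}$ write the frequency vector into the padding of $\mathbf x_v$, and continue with the given MP-GNN.[^1]

**On the ND models.** Initially, all 24 nodes of the two graphs share one state, and all edges share one state. Suppose this holds before an **ND** layer. By the table in Lemma 1, $m(u|v)$ depends only on the color of $u$, and $m(u,w|v)$ only on the type of $uw$. By the counts in Lemma 1, all roots pool the same multi-sets of messages, so they again share one state. Edge states do not change. An MP-GNN layer also preserves the property, since both graphs are 9-regular. Hence the outputs agree. The same holds for ELENE (**ND**), because $e_v^k$ is the same for all 24 nodes.

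**On the ED model.** By Lemma 1, the color of $u$ is determined by $(l_u,d_u^2)$ when $k=1$, and by $(l_u,d_u^3)$ when $k\ge2$. Store this color in the corresponding rows of $\mathbf W^{2,\mathrm{ed}}$ or $\mathbf W^{3,\mathrm{ed}}$, for every $\delta$. One coordinate of $\mathrm{Emb}(u,w|v)$ is then
$$s=c(u,v)+c(w,v).$$
Use scalar states, initially zero, and the message
$$m(u,w|v)=\big(\mathbf 1[s=2],\ \ x_{uw}\cdot\mathbf 1[s=5]\big).$$
Let (2) add the pooled first coordinate to the edge, and let (1) add the pooled second coordinate to the root. Apply this layer twice.

The first application leaves node states at zero. For an edge $uw$ of $G$, the triangle inequality gives $s\ge c(u,w)\ge2$, and the root $v=u$ gives $s=c(u,w)$. So $x_{uw}$ becomes positive if $l_H(u,w)=2$, and stays zero otherwise.

Now $s=5$ means type $23$, and every edge of that type lies in $\mathcal S_v^k$. The second application therefore makes $x_v$ positive exactly when there are nodes $u,w$ with
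$$l_H(v,u)=2,\qquad l_H(u,w)=2,\qquad l_H(v,w)\ge3.$$
On $C_{12}=\mathbb Z_{12}$, take $u=v+2$ and $w=v+4$. On a hexagon, two jumps of length two end at distance zero or two, so no such nodes exist. The sum of the node states is thus positive on $\overline{C_{12}}$ and zero on $\overline{2C_6}$. ∎

[^1]: The original experiments also append to each edge the product of the frequency vectors of its endpoints. One more layer does this: $\Phi_{\mathrm{ed}}$ outputs $(\mathbf x_u\odot\mathbf x_w,1)$, and $\Phi_{\mathrm{ED}}$ divides by the last coordinate. On our pair these products are all equal, so the argument on the **ND** models is unchanged.

### 6.2 Linking ELENE-L and Strongly Regular Graphs

Nothing in this subsection is needed for Theorem 1.

Alvarez-Gonzalez et al. (2024) also describe a static edge encoding $e^k_{\langle u,w\rangle}$, which collects quadruplets within the intersection of $\mathcal S_u^k$ and $\mathcal S_w^k$. Their proof lets the **ED** model use it. Theorem 1 holds under that reading too, since an extra input can be ignored. Their example, however, depends on this input.

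Recall that an $\mathrm{SRG}(n,d,\lambda,\mu)$ is a $d$-regular graph on $n$ nodes in which two distinct nodes have $\lambda$ common neighbors if they are adjacent, and $\mu$ otherwise.

**Proposition 1.** *Without attributes or static edge encodings, the models of §4 do not distinguish SRGs with equal parameters.*

*Proof.* Give color 0 to the root, color 1 to its neighbors, and color 2 to all other nodes. Given $k$ and the parameters, a node's color determines whether it lies in the ego-network and, if so, its quadruplet. The color classes have sizes $1$, $d$ and $n-d-1$, and the edge types have the following counts.

| Type | $01$ | $11$ | $12$ | $22$ |
|---|---|---|---|---|
| Edges, for a fixed root | $d$ | $d\lambda/2$ | $d(d-\lambda-1)$ | $(n-d-1)(d-\mu)/2$ |
| Roots, for a fixed edge | $2$ | $\lambda$ | $2(d-\lambda-1)$ | $n-2d+\lambda$ |

The induction used for the **ND** models now applies to both (1) and (2). After every layer, all nodes of the two graphs share one state, and so do all edges. ∎

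This concerns the published update rules in exact arithmetic; we have not examined their implementation. When the static encoding is supplied, the original observation on SRGs holds. For completeness, we carry out the original edge count on the classical Latin square graphs of order four. These are the complements of the Rook and Shrikhande graphs (see Brouwer & Van Maldeghem, 2022).

**Proposition 2.** *With $e^1_{\langle u,w\rangle}$ as edge input, ELENE-L (**ED**) distinguishes two SRGs with parameters $(16,9,4,6)$.*

*Proof.* Let $\Gamma$ be $\mathbb Z_4$ or $\mathbb Z_2^2$. Take the 16 triples over $\Gamma$ with sum zero, and join distinct triples that agree in a coordinate. Two coordinates determine a triple. Hence the degree is 9, and non-adjacent triples have six common neighbors, one for each ordered pair of distinct coordinates.

Up to translation and permutation of coordinates, an edge joins $(0,0,0)$ to $(0,g,-g)$ with $g\ne0$. Its four common neighbors are the two triples $(0,h,-h)$ with $h\notin\{0,g\}$, together with $(g,0,-g)$ and $(-g,g,0)$. The first two are adjacent, the last two are adjacent exactly when $2g=0$, and there are no other edges among them. The ego-network intersection therefore has $10+\mathbf 1[2g=0]$ edges.

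The degrees in the edge encoding determine this count, and the value 10 occurs for $\mathbb Z_4$ but not for $\mathbb Z_2^2$. Pooling its indicator through (1) distinguishes the graphs. ∎

The 3-WL test, equivalently 2-FWL, does not distinguish SRGs with equal parameters (see the appendix of Bouritsas et al., 2023). Node-based sub-graph GNNs distinguish no pair that 3-WL misses (Frasca et al., 2022). Proposition 2 thus recovers the further conclusion drawn in the original proof: with the static encoding, **ED** separates a pair on which these methods fail.

## 7 Conclusions

The advantage of Edge-Centric over Node-Centric ELENE already appears on the complements of a 12-cycle and of two hexagons. One count of common neighbors gives all the encodings, and one two-coordinate message separates the graphs. The theorem therefore follows from the learnable edge update alone. Strong regularity and static edge encodings enter only in the separate comparison with 3-WL.
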